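# Off-Policy Policy Iteration for Norm-Bounded Linear Plants: Exponential Fragility and Dimension-Free Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how the disturbance tolerance of data-driven policy iteration for continuous-time linear quadratic regulation (LQR) depends on the plant order $n$. The weights are positive definite, and the plant matrices, the initial stabilizing gain and its cost matrix have norms at most $L$. Experiments start at rest and use exploration of amplitude at most one. On every such plant with $m<n$ inputs, and for every experiment meeting the usual rank condition, a disturbance exponentially small in $n/m$ makes the standard off-policy algorithm converge to a destabilizing gain. Adding a Tikhonov term removes the dependence on $n$. Let the disturbance bound $\lambda$ lie below a threshold that depends only on $L$, $m$ and the sampling interval. Then one plant-independent signal, lasting $O(\log^3(1/\lambda))$ intervals, makes every iterate stabilizing and reduces the excess $\mathcal H_2$ cost from the input channel to $\lambda^2$, up to logarithmic factors. Neither controllability nor a rank condition on the plant data is needed. When the input matrix has norm at least $1/L$, a lower bound valid for all methods and all such experiments matches the gain error up to logarithmic factors, at every plant and in every state direction.

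## I. Introduction

Kleinman's policy iteration [1] solves the LQR problem by alternately evaluating and improving a stabilizing gain. Jiang and Jiang [2] showed that both steps can be carried out by least squares on one recorded trajectory, without a model. Their off-policy algorithm is a basic tool of adaptive dynamic programming. For a plant with $n$ states and $m$ inputs, it requires a rank condition that involves at least $n(n+1)/2+mn$ sampling intervals.

Recorded trajectories are always disturbed. Pang, Bian and Jiang [3] proved that Kleinman's iteration is locally input-to-state stable, and deduced that the off-policy algorithm tolerates sufficiently small bounded disturbances. Their threshold comes from a continuity argument and depends on the plant and the data. This leaves open whether any useful tolerance survives on a plant of high order. The question matters in practice, because the regressions in continuous-time learning control are often badly conditioned [4].

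Later robustness results treat abstract iteration errors [5], [6], or data errors with plant-dependent thresholds [7]. Two works are closest to ours.

- Sadamoto, Chakrabortty and Imura [8] run the off-policy algorithm on a compressed state. They assume undisturbed data and a rank condition on the compressed data, and they obtain stability under a small-gain condition involving the learned gain.
- Perdomo, Simchowitz, Agarwal and Bartlett [9] prove dimension-free bounds for a model-based method in discrete time. They assume Gaussian noise, together with an accurate initial model or an alignment condition.

Tikhonov regularization for data-driven LQR is studied in [10], and the noise sensitivity of particular semidefinite programs in [11]. Under stochastic noise, exponential lower bounds are known for specially constructed plants [12], and local minimax bounds are given in [13].

We prove three results for plants whose matrices, initial gain and initial cost matrix are bounded in norm. Firstly, on every such plant, the tolerance of the standard algorithm is exponentially small in $n/m$, whichever bounded experiment from rest is used. Secondly, with a Tikhonov term, the tolerance and the amount of data become independent of $n$. The rank condition is replaced by a condition on the exploration signal alone, and we construct signals that satisfy it. Thirdly, if the input matrix is bounded away from zero, no method can determine the optimal gain more accurately, in any direction, by more than logarithmic factors.

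The proofs use several known ideas: Laguerre expansions [14], the decay of Gramian eigenvalues [15], and the frequency-domain form of Newton's step for spectral factorization [16]. Covariance-weighted error norms were used in [9]. The regularized iteration is a Gauss–Newton method of the type introduced in [17].

Section II states the problem, and Sections III–V present the three results. Section VI works through an example, and Section VII concludes. All proofs are in the Appendix.

**Notations.** $\mathbb S^n$ is the set of real symmetric matrices of order $n$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For signals, $\|\cdot\|_\infty$ is the supremum norm. For transfer matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the usual $L_\infty$ and $L_2$ norms on the imaginary axis, and $\mathsf H$ denotes conjugate transposition. We write $\mathcal L_X(P)=X^\top P+PX$. For $h\in\mathbb R^M$, we put $\|h\|_M=|h|/\sqrt M$. The standard basis vectors are $\mathbf e_k$.

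## II. Problem Formulation and Preliminaries

Consider the plant
$$\dot x=Ax+Bu+w,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $A$, $B$ and the disturbance $w$ are unknown. The LQR problem is to minimize $\int_0^\infty(x^\top Qx+u^\top Ru)\,dt$ for the undisturbed plant. The weights are known and positive definite, so after a change of variables we may take $Q=I$ and $R=I$.

A gain $K$ is stabilizing if $A-BK$ is Hurwitz. Its cost from $x_0$ is then $x_0^\top P_Kx_0$, where $\mathcal L_{A-BK}(P_K)+I+K^\top K=0$. The optimal gain is $K^*=B^\top P^*$, where $P^*$ is the unique positive definite solution of
$$\mathcal R(P):=A^\top P+PA-PBB^\top P+I=0.\tag{2}$$
From a stabilizing $K_1$, Kleinman's iteration is $P_i=P_{K_i}$, $K_{i+1}=B^\top P_i$.

Fix $L\ge1$. Let $\mathcal P_L$ be the set of triples $(A,B,K_1)$, **of arbitrary order $n$**, such that $A_1=A-BK_1$ is Hurwitz and
$$\|A\|,\ \|B\|,\ \|K_1\|,\ \|P_1\|\le L.$$
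Controllability is not assumed.

An experiment applies to (1) the input
$$u=-K_1x+\eta,\qquad \|\eta\|_\infty\le1,\qquad x(0)=0,\tag{3}$$
and records $(x,u)$ on $[0,M\Delta t]$. By linearity, $\|w\|_\infty$ should be read as the ratio of the disturbance amplitude to the exploration amplitude. For $t_j=j\Delta t$ and $0\le j<M$, define the residuals
$$r_j(P,N;K)=x^\top Px\Big|_{t_j}^{t_{j+1}}+\int_{t_j}^{t_{j+1}}\big(|x|^2+|Kx|^2-2(u+Kx)^\top Nx\big)\,dt.$$

**Procedure 1 (Off-policy policy iteration with parameter $\lambda\ge0$).**

1. Record one experiment. Set $\hat K_1=K_1$ and $i=1$.
2. Let $(\hat P_i,\hat K_{i+1})$ minimize, over $(P,N)\in\mathbb S^n\times\mathbb R^{m\times n}$,
$$\|r(P,N;\hat K_i)\|_M^2+\lambda^2\big(\|P\|_F^2+\|N\|_F^2\big).\tag{4}$$
3. Increase $i$ by one and repeat Step 2.

Step 2 is a linear least-squares problem. For $\lambda=0$, Procedure 1 is the algorithm of [2], [3]. For $\lambda>0$, the minimizer is unique for any record.

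A record satisfies the *rank condition* if the only pair $(Z,Y)\in\mathbb S^n\times\mathbb R^{m\times n}$ with
$$\int_{t_j}^{t_{j+1}}(x^\top Zx+2u^\top Yx)\,dt=0\quad\text{for all }j$$
is $(0,0)$. This is equivalent to the condition used in [2], [3].

**Theorem 1 ([1], [2]; see [18] for stabilizable plants).**

1. Every $K_i$ is stabilizing, $P_1\ge P_2\ge\dots\ge P^*$, and $K_i\to K^*$.
2. If $w=0$, $\lambda=0$ and the rank condition holds, then $\hat K_i=K_i$ for all $i$.

**Problem 1.** How small must $w$ be, as a function of $n$, for Procedure 1 to produce stabilizing and nearly optimal gains? How accurately can any method determine $K^*$ at a given disturbance level?

Below, $C$ denotes positive constants that may change from line to line. They depend only on $L$, $m$ and $\Delta t$, and never on $n$. The number $\theta\in(0,1)$ depends only on $L$ and is fixed in Lemma 3.

## III. Fragility of the Unregularized Iteration

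**Theorem 2.** Let $(A,B,K_1)\in\mathcal P_L$ with $n>m$. Take any experiment (3) whose undisturbed record satisfies the rank condition. There is a disturbance with
$$\|w\|_\infty\le C_L\,\theta^{\,n/m},$$
where $C_L$ depends only on $L$, such that:

1. the disturbed record satisfies the rank condition;
2. it is the undisturbed record of another controllable plant, which is stabilized by $K_1$;
3. the optimal gain $\tilde K$ of that plant satisfies $\operatorname{tr}(A-B\tilde K)>0$.

Consequently, Procedure 1 with $\lambda=0$ converges to a gain that destabilizes the true plant.

**Remark 1.** The threshold in [3, Theorem 3] is therefore exponentially small in $n/m$ for these experiments. A longer record or a better exploration signal does not help. The failure does not show in the residuals, which are zero at every iteration.

**Remark 2.** Items 1–3 do not mention the algorithm. They apply to every method that returns the optimal gain from each undisturbed record satisfying the rank condition. Least-squares identification followed by solving (2) is one such method.

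## IV. Dimension-Free Robustness of the Regularized Iteration

We move the rank condition from the unknown plant to a known filter. Let $\xi_k\in\mathbb R^m$ be the states of the Laguerre filter bank
$$\dot\xi_k=-\xi_k-2\sum_{l<k}\xi_l+\sqrt2\,\eta,\qquad \xi_k(0)=0,\qquad k\ge0.\tag{5}$$
Given $d\ge1$, let $\xi\in\mathbb R^{md}$ stack $\xi_0,\dots,\xi_{d-1}$. For $0<\mu\le1$, call $\eta$ *$(d,\mu)$-exciting* if $\|\eta\|_\infty\le1$ and
$$\frac1M\sum_{j=0}^{M-1}\Big(\int_{t_j}^{t_{j+1}}(\xi^\top Z\xi+2\eta^\top Y\xi)\,dt\Big)^2\ge\mu^2\big(\|Z\|_F^2+\|Y\|_F^2\big)\tag{6}$$
for all $Z\in\mathbb S^{md}$ and $Y\in\mathbb R^{m\times md}$. For any candidate signal, such as a sum of sinusoids, (6) can be checked before the experiment by computing one singular value.

**Lemma 1.** For every $d\ge1$ there is an explicit $(d,\mu)$-exciting signal with $M\le Cd^3$ and $1/\mu\le Cd^{9/2}$.

Errors will be measured through the controllability Gramian $\Sigma=\int_0^\infty e^{A_1t}BB^\top e^{A_1^\top t}dt$, which the algorithm does not need to know. Put $\Sigma_\lambda=\Sigma+\lambda^2I$. For a matrix $E$ with $n$ columns and a vector $x_0\in\mathbb R^n$, define
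$$\|E\|_\lambda=\|E\Sigma_\lambda^{1/2}\|_F,\qquad \nu_\lambda(x_0)=\lambda\,(x_0^\top\Sigma_\lambda^{-1}x_0)^{1/2}.$$
We always have $\nu_\lambda(x_0)\le|x_0|$. If $x_0$ can be reached from rest with $\int|\eta|^2dt\le1$, then $\nu_\lambda(x_0)\le\lambda$.

**Theorem 3.** There are $C>0$ and $\sigma\in(0,1)$, depending only on $L$, $m$ and $\Delta t$, with the following property. Let $\eta$ be $(d,\mu)$-exciting, and let
$$\theta^d\le\lambda\le\exp\big(-C\log^2(2d/\mu)\big).\tag{7}$$
For every $(A,B,K_1)\in\mathcal P_L$ and every disturbance with $\|w\|_\infty\le\lambda$, the iterates of Procedure 1 satisfy, for all $i\ge1$:

1. $\hat K_i$ is stabilizing;
2. $\|\hat K_i-K^*\|_\lambda\le C\sigma^i+Cd^{3/2}\lambda/\mu$;
3. the excess cost obeys
$$\operatorname{tr}B^\top(P_{\hat K_i}-P^*)B\le C\|\hat K_i-K^*\|_\lambda^2,\qquad P_{\hat K_i}-P^*\le Cd\,\|\hat K_i-K^*\|_\lambda^2\,\Sigma_\lambda^{-1}.$$

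Item 2 has the form of an input-to-state estimate, and it does not require $K_1$ to be near $K^*$. The trace in item 3 is the excess squared $\mathcal H_2$ norm from the input channel to $(x,u)$. Combining Theorem 3 with Lemma 1 leaves no excitation hypothesis.

**Corollary 1.** There is $\lambda_0\in(0,1/2]$, depending only on $L$, $m$ and $\Delta t$, with the following property. Let $0<\lambda\le\lambda_0$ and $\ell=\log(1/\lambda)$. There is one signal $\eta$ with $M\le C\ell^3$ such that, for every triple in $\mathcal P_L$ and every $\|w\|_\infty\le\lambda$, all iterates of Procedure 1 are stabilizing. For all $i\ge C\ell$ and all $x_0\in\mathbb R^n$,
$$|(\hat K_i-K^*)x_0|\le C\ell^6\,\nu_\lambda(x_0),\tag{8}$$
$$x_0^\top(P_{\hat K_i}-P^*)x_0\le C\ell^{13}\nu_\lambda(x_0)^2,\qquad \operatorname{tr}B^\top(P_{\hat K_i}-P^*)B\le C\ell^{12}\lambda^2.$$

**Remark 3.** For large $n$, problem (4) has far fewer equations than unknowns, and the plant cannot be identified from the record. Nevertheless, each iterate stabilizes all $n$ states.

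**Remark 4.** The proof uses only that the record stays within $C\lambda$ of the undisturbed one. It therefore also covers measurement errors and initial states of size $\lambda$. The disturbance may depend on the exploration signal in any way.

## V. A Matching Lower Bound

The next theorem shows that the weight $\nu_\lambda$ is intrinsic to the learning problem.

**Theorem 4.** Let $(A,B,K_1)\in\mathcal P_L$ with $\|B\|\ge1/L$. Let $0<\lambda\le1/2$, $\ell=\log(1/\lambda)$ and $x_0\ne0$. There is $A'$ with $(A',B,K_1)\in\mathcal P_{2L}$ such that:

1. every undisturbed trajectory of $(A,B)$ under (3), of any duration, is a trajectory of $(A',B)$ with a disturbance satisfying $\|w\|_\infty\le\lambda$;
2. the optimal gain $K'$ of $(A',B)$ satisfies
$$|(K'-K^*)x_0|\ge\frac{\nu_\lambda(x_0)}{C\ell^3};$$
3. the functions $\nu_\lambda$ of the two plants agree within a factor of two.

A learner can thus receive identical data from the two plants, even if it chooses $\eta$ adaptively and experiments for as long as it likes. On one of them, its gain error at $x_0$ is at least half the quantity in item 2. Hence (8) is optimal up to a factor $C\ell^9$.

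**Remark 5.** In [3], accuracy is measured by an unweighted norm of $P_K-P^*$. For high-order plants, no method can reduce that norm to a power of $\lambda$. Indeed, if $K$ is stabilizing, $|x_0|=1$ and $g=|(K-K^*)x_0|$, then identity (9) below gives
$$g^2=-2x_0^\top(P_K-P^*)(A-BK)x_0\le C(1+g)\|P_K-P^*\|.$$
Once $n\ge C\ell$, Lemma 3 gives a unit vector with $x_0^\top\Sigma x_0\le\lambda^2$, so that $\nu_\lambda(x_0)\ge1/\sqrt2$. On one of the two plants, any method then fails to stabilize or has $\|P_K-P^*\|\ge1/(C\ell^6)$.

## VI. An Example

Consider a damped chain actuated at one end:
$$A=-I+\tfrac14W,\qquad B=\mathbf e_1,\qquad K_1=0,$$
where $W$ is the adjacency matrix of a path with $n\ge2$ nodes. This plant is controllable and belongs to $\mathcal P_2$ for every $n$.

We have $(sI-A)^{-1}=\sum_{r\ge0}(W/4)^r(s+1)^{-r-1}$ and $\|W/4\|\le1/2$. Also $\mathbf e_k^\top W^r\mathbf e_1=0$ for $r<k-1$. Hence every undisturbed experiment has $|x_k|\le2^{2-k}$, and $\Sigma_{kk}^{1/2}\le2^{2-k}$.

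With $v_0=\mathbf e_n$, the construction in Appendix B gives a destabilizing disturbance of amplitude at most $2^{4-n}$. For $n=40$, the unregularized algorithm needs at least 860 intervals, and it is defeated by a disturbance smaller than $2\times10^{-11}$.

In contrast, Corollary 1 applies to all of these chains with the same signal and the same threshold. For $k\ge2+\log_2(1/\lambda)$ we have $\nu_\lambda(\mathbf e_k)\ge1/\sqrt2$. By Theorem 4, the corresponding entries of $K^*$ cannot be resolved to better than $1/(C\ell^3)$. Stability and a nearly optimal $\mathcal H_2$ cost are achieved without resolving them.

## VII. Conclusion

For norm-bounded plants and bounded experiments from rest, the standard off-policy iteration has a disturbance tolerance that is exponentially small in $n/m$. A Tikhonov term makes both the tolerance and the data length independent of $n$. When $B$ is bounded away from zero, it also attains the best possible gain accuracy up to logarithmic factors.

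We have not optimized the logarithmic exponents, and the proof gives no polynomial bound on $1/\lambda_0$ in terms of $L$. The bound on $\|A\|$ also excludes increasingly stiff families, such as refined discretizations of partial differential equations.

## Appendix

Throughout, $(A,B,K_1)\in\mathcal P_L$ and $G(s)=(sI-A_1)^{-1}B$. The undisturbed record is $(\bar x,\bar u)$, so $\dot{\bar x}=A_1\bar x+B\eta$. For every $K$ and every symmetric $P$,
$$\mathcal L_{A-BK}(P)+I+K^\top K=\mathcal R(P)+(K-B^\top P)^\top(K-B^\top P).\tag{9}$$

### A. Auxiliary Lemmas

The first lemma follows the trace argument of [19], [20].

**Lemma 2.** For $K\in\{K_1,K_2,\dots\}\cup\{K^*\}$,
$$\|K\|\le L^2,\qquad I/C\le P_K\le LI,\qquad \|e^{(A-BK)t}\|\le Ce^{-t/C},$$
with $C$ depending only on $L$. Moreover, $\|K_i-K^*\|_F\le C\sigma^i$ for some $\sigma\in[1/2,1)$ depending only on $L$.

*Proof.* Theorem 1 gives $P_K\le LI$, and hence $\|K\|\le L^2$. Put $A_K=A-BK$. Then
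$$P_K\ge\int_0^\infty e^{A_K^\top t}e^{A_Kt}dt\ge\frac{I}{2\|A_K\|},\qquad \mathcal L_{A_K}(P_K)\le-P_K/L,$$
which gives the exponential bound.

Let $D_i=K_{i+1}-K_i$. Apply (9) with $P=P_i$ and, in turn, $K=K_i,K_{i+1},K^*$. This gives $\mathcal R(P_i)=-D_i^\top D_i$ and
$$\mathcal L_{A-BK_{i+1}}(P_i-P_{i+1})=-D_i^\top D_i,\qquad \mathcal L_{A-BK^*}(P_i-P^*)\ge-D_i^\top D_i.$$
Integrating these Lyapunov relations yields
$$\operatorname{tr}(P_i-P_{i+1})\ge\|D_i\|_F^2/C,\qquad \operatorname{tr}(P_i-P^*)\le C\|D_i\|_F^2.$$
So $\operatorname{tr}(P_i-P^*)$ contracts by a factor that depends only on $L$. Its initial value is at most $C$, because $D_1$ has $m$ rows. Finally, $\|K_{i+1}-K^*\|_F\le L\operatorname{tr}(P_i-P^*)$. ∎

The transfer function from $\eta$ to $\xi_k$ is $\phi_k(s)I$, where
$$\phi_k(s)=\frac{\sqrt2}{s+1}\Big(\frac{s-1}{s+1}\Big)^k.$$
These functions form an orthonormal basis of $\mathcal H_2$. Define
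$$U=(A_1+I)(A_1-I)^{-1},\qquad c_k=\sqrt2\,U^k(I-A_1)^{-1}B,\qquad \Gamma=[c_0,\dots,c_{d-1}].$$

**Lemma 3.** We have $G=\sum_kc_k\phi_k$, $\Sigma=\sum_kc_kc_k^\top$ and $\bar x=\sum_kc_k\xi_k$, with $|\xi_k|\le2(k+1)$ and $|\dot\xi_k|\le4(k+1)^2$. There are $C$ and $\theta\in(0,1)$, depending only on $L$, such that
$$\sum_{k\ge d}(k+1)^2\|c_k\|\le C\theta^d\qquad(d\ge0).\tag{10}$$
If $d\ge1$ and $\theta^d\le\lambda\le1$, then $|\bar x-\Gamma\xi|\le C\lambda$, and every matrix $E$ with $n$ columns satisfies

- **(a)** $\lambda\|E\|_F\le\|E\|_\lambda\le C\|E\|_F$ and $\|EG\|_2\le\|E\|_\lambda$;
- **(b)** $|E\bar x(t)|\le Cd^{3/2}\|E\|_\lambda$ for all $t\ge0$;
- **(c)** $\|EG\|_\infty+\|EB\|_F\le C\sqrt d\,\|E\|_\lambda$;
- **(d)** $\|EA_1\|_\lambda\le Cd\,\|E\|_\lambda$;
- **(e)** $\int_0^\infty\|Ee^{A_1t}\|_\lambda^2\,dt\le Cd\,\|E\|_\lambda^2$.

*Proof.* We have
$$P_1-U^\top P_1U=-2(I-A_1)^{-\top}\mathcal L_{A_1}(P_1)(I-A_1)^{-1}\ge P_1/C.$$
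So $\|U^k\|$ decays geometrically, which gives (10). With $z=(s-1)/(s+1)$,
$$(sI-A_1)^{-1}=\frac2{s+1}(I-zU)^{-1}(I-A_1)^{-1}.$$
This gives the expansion of $G$, and Parseval's identity gives that of $\Sigma$.

On the imaginary axis, $|\phi_k'|\le(2k+1)|\phi_k|$. The impulse response $\varphi_k$ of $\phi_k$ therefore satisfies
$$\|\varphi_k\|_{L_1}\le\|(1+t)\varphi_k\|_{L_2}\le2k+2.$$
This bounds $\xi_k$, and (5) then bounds $\dot\xi_k$. By (10), the series for $\bar x$ and for its derivative converge uniformly, and $|\bar x-\Gamma\xi|\le C\lambda$.

Part (a) follows from $\|\Sigma\|\le C$ and $\|EG\|_2=\|E\Sigma^{1/2}\|_F$. Part (b) follows from $\|E\Gamma\|_F\le\|E\|_\lambda$ and $|\xi|\le2d^{3/2}$.

The Cauchy–Schwarz inequality for $k<d$, together with (10) for $k\ge d$, gives
$$\sum_k\|Ec_k\|_F\le C\sqrt d\,\|E\|_\lambda.$$
Summing geometric series gives
$$B=\sqrt2\sum_kc_k,\qquad A_1c_k=-c_k-2\sum_{l>k}c_l.$$
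Since $|\phi_k|\le\sqrt2$, part (c) follows. For (d), bound $\|EA_1c_k\|_F$ by $C\sqrt d\,\|E\|_\lambda$ when $k<d$ and by $C\|E\|_F\|c_k\|$ when $k\ge d$, and sum the squares. The remaining term $\lambda\|EA_1\|_F$ is at most $C\|E\|_\lambda$.

Finally, $e^{A_1t}\Sigma e^{A_1^\top t}\le\Sigma$. Together with (a), this gives
$$\|Ee^{A_1t}\|_\lambda\le C\min\{1,\lambda^{-1}e^{-t/C}\}\,\|E\|_\lambda.$$
Integrating the square and using $\log(1/\lambda)\le Cd$ proves (e). ∎

### B. Proof of Theorem 2

The disturbance will turn the record into $S\bar x$, where $S=I+yv^\top$ is nearly singular and $v$ is a weakly excited direction. The plant is controllable: otherwise $z^\top\bar x\equiv0$ for some $z\ne0$, and $(Z,Y)=(zz^\top,0)$ would violate the rank condition.

*Step 1: an analytic function that is not identically zero.* For any $S\in\mathbb R^{n\times n}$, put $A^S=A_1+BK_1S$. Since $A^S-BK_1S$ is Hurwitz, $(A^S,B)$ is stabilizable and $(A^S,S)$ is detectable. Hence
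$$\mathcal L_{A^S}(P)-PBB^\top P+S^\top S=0$$
has a unique stabilizing solution $P^S\ge0$ [18]. The derivative of this equation with respect to $P$ is an invertible Lyapunov operator, so $P^S$ is real analytic in $S$.

Since $n\ge2$, the analytic manifold $\mathcal V=\{(v,y):v^\top y=-1\}$ is connected. On $\mathcal V$, define
$$\chi(v,y)=v^\top BB^\top P^Sy,\qquad S=I+yv^\top.$$
By controllability and $n>m$, the range of $B$ is not $A_1$-invariant. It therefore contains a nonzero $y$ that is not an eigenvector of $A_1$. Take $v=-a(BB^\top)^\dagger y$, where $\dagger$ is the pseudoinverse and $a>0$ is chosen so that $v^\top y=-1$. Then $\chi(v,y)=-a\,y^\top P^Sy$.

The number $y^\top P^Sy$ equals $\int_0^\infty(|Sx|^2+|u|^2)\,dt$ along the optimal trajectory of $(A^S,B)$ from $y$. If it were zero, that trajectory would satisfy $\dot x=A_1x$ and stay in $\ker S=\mathbb Ry$. This would make $y$ an eigenvector of $A_1$. Thus $\chi\not\equiv0$, and by analyticity $\{\chi\ne0\}$ is dense in $\mathcal V$.

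*Step 2: the disturbance.* Let $d=\lceil n/m\rceil-1$. Since $md<n$, there is a unit vector $v_0$ with $v_0^\top\Gamma=0$. Choose $(v,y)\in\mathcal V$ within distance $\theta^d$ of $(v_0,-v_0)$ such that $\chi(v,y)\ne0$. Lemma 3 gives
$$|v^\top\bar x|+|v^\top\dot{\bar x}|\le C\theta^d,$$
with $C$ depending only on $L$.

For $0<|\delta|<1$, put $y_\delta=(1-\delta)y$ and $S=I+y_\delta v^\top$. Then $S^{-1}=I-y_\delta v^\top/\delta$. The signal $x=S\bar x$ solves (1) and (3) with
$$w=y_\delta\,v^\top\dot{\bar x}-A_1y_\delta\,v^\top\bar x.$$
This disturbance satisfies $\|w\|_\infty\le C_L\theta^{n/m}$, uniformly in $\delta$.

*Step 3: the learned gain.* The disturbed record is
$$(x,u)=\big(S\bar x,\ \bar u+K_1(I-S)\bar x\big).$$
This invertible substitution preserves the space of quadratic forms with no term quadratic in $u$. The rank condition is therefore inherited.

The same record is an undisturbed record of the controllable plant $(SA^SS^{-1},SB)$. Under $K_1$, its closed-loop matrix is $SA_1S^{-1}$, which is Hurwitz. Its optimal gain is $\tilde K=B^\top P^SS^{-1}$, so
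$$\operatorname{tr}(A-B\tilde K)=\operatorname{tr}(A-BB^\top P^S)+\frac{v^\top BB^\top P^Sy_\delta}{\delta}.$$
As $\delta\to0$, the first term stays bounded and the numerator tends to $\chi(v,y)\ne0$. A small $\delta$ of the same sign as $\chi(v,y)$ makes the trace positive. Theorem 1, applied to the second plant, gives $\hat K_i\to\tilde K$. ∎

### C. Proof of Theorem 3

The key lemma states that a small homogeneous residual forces a gain to be small on easily reachable states.

**Lemma 4.** Let $\eta$ be $(d,\mu)$-exciting, let $\theta^d\le\lambda\le1$, and let $K$ be any Kleinman iterate $K_i$. For $P\in\mathbb S^n$ and $N\in\mathbb R^{m\times n}$, put
$$\bar h_j=\bar x^\top P\bar x\Big|_{t_j}^{t_{j+1}}-2\int_{t_j}^{t_{j+1}}(\bar u+K\bar x)^\top N\bar x\,dt.$$
Then
$$\|N\|_\lambda\le\frac{Cd}{\mu}\,\rho,\qquad\text{where }\rho=\|\bar h\|_M+\lambda\|P\|_F+\lambda\|N\|_F.$$

*Proof.* Put $V=K-K_1$ and
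$$Z=\mathcal L_{A_1}(P)-V^\top N-N^\top V,\qquad Y=B^\top P-N.$$
Differentiating $\bar x^\top P\bar x$ gives
$$\bar h_j=\int_{t_j}^{t_{j+1}}(\bar x^\top Z\bar x+2\eta^\top Y\bar x)\,dt.$$
We have $|\bar x|\le C$ and $\lambda(\|Z\|+\|Y\|)\le C\rho$. So replacing $\bar x$ by $\Gamma\xi$ changes each integral by at most $C\rho$. By (6),
$$\|\Gamma^\top Z\Gamma\|_F+\|Y\Gamma\|_F\le C\rho/\mu.\tag{11}$$

Let $s$ be imaginary, and let $\phi(s)$ stack the blocks $\phi_k(s)I$ for $k<d$. Then
$$\|\phi\|=\frac{\sqrt{2d}}{|s+1|},\qquad \|G\|\le\frac C{|s+1|},\qquad \|G-\Gamma\phi\|\le\frac{C\lambda}{|s+1|}.$$
By (11), the $m\times m$ matrix $\Xi=G^{\mathsf H}ZG+YG+(YG)^{\mathsf H}$ satisfies $\|\Xi(s)\|_F\le Cd\rho/(\mu|s+1|)$. Hence $\|\Xi\|_2\le Cd\rho/\mu$.

Since $A_1G=sG-B$ and $s$ is imaginary, all terms of $\Xi$ that contain $P$ cancel. With $f=I+VG$, what remains is
$$\Xi=-f^{\mathsf H}NG-(NG)^{\mathsf H}f.$$
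Let $G_K=(sI-A+BK)^{-1}B$. Then $G_K=Gf^{-1}$ and $f^{-1}=I-VG_K$. By Lemma 2, both $f$ and $f^{-1}$ are bounded by $C$. Moreover,
$$NG_K+(NG_K)^{\mathsf H}=-f^{-\mathsf H}\,\Xi\,f^{-1}.$$
The two terms on the left are orthogonal in $L_2$, because $NG_K$ is stable and strictly proper. Thus
$$\|N\Sigma^{1/2}\|_F=\|NG\|_2\le C\|NG_K\|_2\le C\|\Xi\|_2.$$
Together with $\lambda\|N\|_F\le\rho$, this proves the lemma. ∎

*Proof of Theorem 3.* We compare Procedure 1 with the exact Kleinman sequence. Put
$$E_i=\hat K_i-K_i,\qquad \epsilon_i=\|E_i\|_\lambda,\qquad \epsilon_1=0.$$
Lemma 2 and $\|w\|_\infty\le\lambda$ give $|x-\bar x|+|u-\bar u|\le C\lambda$. Hence $|x|+|u|\le C$. By Lemma 3(a) and (b),
$$|Ex(t)|\le Cd^{3/2}\|E\|_\lambda\quad\text{for every }E.\tag{12}$$

*Step 1: a comparison point for (4).* Let $\Pi$ be the orthogonal projector onto the range of $\Gamma$, and put $P_i^\circ=\Pi P_i\Pi$. Then
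$$\|P_i^\circ\|_F\le L\sqrt{md},\qquad |\Pi x-\bar x|\le C\lambda.$$
On the undisturbed record, $r_j(P_i,K_{i+1};K_i)$ vanishes, as one sees by differentiating $\bar x^\top P_i\bar x$. On the actual record, therefore, $|r_j(P_i^\circ,K_{i+1};K_i)|\le C\lambda$.

Replacing the last argument $K_i$ by $\hat K_i$ adds
$$\int_{t_j}^{t_{j+1}}\Big(|E_ix|^2-2\big((K_{i+1}-K_i)x\big)^\top E_ix\Big)\,dt.$$
Let $\rho_i^2$ be the value of (4) at $(P_i^\circ,K_{i+1})$. By (12) and Lemma 2,
$$\rho_i\le C\big(\sqrt d\,\lambda+d^3\epsilon_i^2+d^{3/2}\sigma^i\epsilon_i\big).\tag{13}$$

*Step 2: the error recursion.* The objective (4) is the squared norm of an affine function of $(P,N)$. That norm is at most $\rho_i$ both at the comparison point and at the minimizer. Put $X=\hat P_i-P_i^\circ$ and
$$h_j=x^\top Xx\Big|_{t_j}^{t_{j+1}}-2\int_{t_j}^{t_{j+1}}(u+\hat K_ix)^\top E_{i+1}x\,dt.$$
Subtracting the two values of the affine function gives
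$$\|h\|_M^2+\lambda^2\big(\|X\|_F^2+\|E_{i+1}\|_F^2\big)\le4\rho_i^2.$$

Let $\bar h$ be as in Lemma 4 with $(P,N,K)=(X,E_{i+1},K_i)$. To pass from $h$ to $\bar h$, first replace $\hat K_i$ by $K_i$ and use (12). Then replace $(x,u)$ by $(\bar x,\bar u)$. This gives
$$|h_j-\bar h_j|\le Cd^3\epsilon_i\epsilon_{i+1}+C\lambda\big(\|X\|+\|E_{i+1}\|\big).$$
Lemma 4 now yields $\epsilon_{i+1}\le Cd\mu^{-1}(\rho_i+d^3\epsilon_i\epsilon_{i+1})$. Inserting (13), we obtain
$$\epsilon_{i+1}\le\gamma+\kappa\,(\sigma^i+\epsilon_i+\epsilon_{i+1})\,\epsilon_i,\qquad \gamma=\frac{C_1d^{3/2}\lambda}{\mu},\quad \kappa=\frac{C_1d^4}{\mu},\tag{14}$$
for any sufficiently large constant $C_1\ge1$.

*Step 3: solving the recursion.* Let $i_0\ge1$ be the least integer with $8\kappa\sigma^{i_0}\le1$, and put $\Lambda=(10\kappa)^{i_0}$. Then $\log(8\kappa^2\Lambda)\le C\log^2(2d/\mu)$. Since $\gamma\le\kappa\lambda$, a large enough constant in (7) ensures that
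$$\Lambda\gamma\le1/(8\kappa).$$
Whenever $\epsilon_i\le1/(8\kappa)$, inequality (14) implies
$$\epsilon_{i+1}\le2\gamma+\big(\tfrac14+2\kappa\sigma^i\big)\epsilon_i.$$
The coefficient of $\epsilon_i$ is at most $3\kappa$ for all $i$, and at most $1/2$ for $i\ge i_0$. Induction first gives $\epsilon_i\le(5\kappa)^i\gamma$ for $i\le i_0$, and then
$$\epsilon_i\le4\gamma+2^{-i}\Lambda\gamma\le\Lambda\gamma\le\frac1{8\kappa}\qquad\text{for all }i\ge1.\tag{15}$$
The last inequality keeps the induction valid. In particular, $\epsilon_i\le4\gamma+2^{-i}$. Lemma 2 and Lemma 3(a) now give item 2.

*Step 4: stability.* Let $f_i=I+(K_i-K_1)G$. By Lemma 3(c) and (15),
$$\|E_iGf_i^{-1}\|_\infty\le C\sqrt d/\kappa\le1/2,$$
provided $C_1$ was chosen large enough. The transfer matrix $Gf_i^{-1}=G_{K_i}$ is stable, and
$$\det(sI-A+B\hat K_i)=\det(sI-A+BK_i)\,\det(I+E_iG_{K_i}(s)).$$
The right side has no zero with $\operatorname{Re}s\ge0$, which proves item 1. It also follows that
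$$\hat f=I+(\hat K_i-K_1)G=(I+E_iG_{K_i})f_i$$
satisfies $\|\hat f\|_\infty+\|\hat f^{-1}\|_\infty\le C$.

*Step 5: cost.* Put $E=\hat K_i-K^*$, $\Phi=(sI-A_1)^{-1}$ and $\hat\Phi=(sI-A+B\hat K_i)^{-1}$. By (9),
$$x_0^\top(P_{\hat K_i}-P^*)x_0=\|E\hat\Phi x_0\|_2^2.$$
Since $\hat\Phi B=G\hat f^{-1}$, the trace bound in item 3 follows from Lemma 3(a).

For general $x_0$, use $\hat\Phi=\Phi-G\hat f^{-1}(K^*-K_1+E)\Phi$. This gives
$$\|E\hat\Phi x_0\|_2\le\|E\Phi x_0\|_2+C\|EG\|_\infty\big(|x_0|+\|E\Phi x_0\|_2\big).$$
Let $z=\Sigma_\lambda^{-1/2}x_0$, so that $|x_0|\le C|z|$. Lemma 3(e) gives $\|E\Phi x_0\|_2\le C\sqrt d\,\|E\|_\lambda|z|$. The bound on $\hat f$ and Lemma 3(c) give $\|EG\|_\infty\le C\min\{1,\sqrt d\,\|E\|_\lambda\}$. Hence $\|E\hat\Phi x_0\|_2\le C\sqrt d\,\|E\|_\lambda|z|$, which completes item 3. ∎

### D. Proofs of Lemma 1 and Corollary 1

Write the first $d$ equations of (5) as $\dot\xi=\mathcal A\xi+\mathcal B\eta$. Then
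$$\mathcal A+\mathcal A^\top+\mathcal B\mathcal B^\top=0,\qquad \|e^{\mathcal At}\|\le1,\qquad \|\mathcal B\|=\sqrt{2d}.$$
While $\dot\eta=-\eta$, the vector $\zeta=(\eta,\xi)\in\mathbb R^p$, with $p=m(d+1)$, obeys a linear equation $\dot\zeta=F\zeta$. The matrix $F+I$ is strictly block lower triangular, with blocks of norm at most 2. So $\|F\|\le2d+1$.

Conjugating $F+I$ by $\operatorname{diag}(5^{-k}I)_{k=0}^d$ reduces its norm to at most $1/2$. Hence $\|e^{Ft}\|\le5^de^{-t/2}$. With $T=\lceil5d/\Delta t\rceil\Delta t$, we obtain $\|e^{\mathcal AT}\|\le\|e^{FT}\|\le1/2$ and
$$\mathcal W=\int_0^Te^{\mathcal At}\mathcal B\mathcal B^\top e^{\mathcal A^\top t}dt=I-e^{\mathcal AT}e^{\mathcal A^\top T}\ge\tfrac34I.$$

Let $\alpha=1/(5\sqrt d)$. For each pair $1\le k\le l\le p$, write $\zeta_{kl}=\alpha(\mathbf e_k+\mathbf e_l)=(\eta_+,\xi_+)$. Run the following two phases, each of length $T$, with $t$ measured from the start of the phase.

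1. From the current filter state $\xi_-$, steer to $\xi_+$ with $\eta(t)=\mathcal B^\top e^{\mathcal A^\top(T-t)}\mathcal W^{-1}(\xi_+-e^{\mathcal AT}\xi_-)$.
2. Apply $\eta(t)=e^{-t}\eta_+$, so that $\zeta(t)=e^{Ft}\zeta_{kl}$.

Since $|\zeta_{kl}|\le2\alpha$, each steering phase starts with $|\xi_-|\le\alpha$. Thus $|\eta|\le\frac{10}3\sqrt{2d}\,\alpha<1$ throughout. The number of intervals is $M=p(p+1)T/\Delta t\le Cd^3$.

Given $(Z,Y)$, put
$$\Omega=\begin{bmatrix}0&Y\\Y^\top&Z\end{bmatrix},\qquad X=\int_0^Te^{F^\top t}\Omega e^{Ft}dt,\qquad q_{kl}=\zeta_{kl}^\top X\zeta_{kl}.$$
From $\mathcal L_F(X)=e^{F^\top T}\Omega e^{FT}-\Omega$ we get $\|\Omega\|_F\le Cd\,\|X\|_F$. Polarization gives
$$\|X\|_F^2\le Cp\,\alpha^{-4}\sum q_{kl}^2\le Cd^3\sum q_{kl}^2.$$
Let $g_j$ be the integrals in (6). Each $q_{kl}$ is a sum of $T/\Delta t$ of them, and different pairs $(k,l)$ use disjoint sets of intervals. Therefore
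$$\sum q_{kl}^2\le(T/\Delta t)\,M\,\|g\|_M^2\le Cd^4\|g\|_M^2.$$
Altogether $\|\Omega\|_F^2\le Cd^9\|g\|_M^2$, which proves Lemma 1.

For Corollary 1, take $d=\lceil\log\lambda/\log\theta\rceil\le C\ell$ and use this signal. Since $\log^2(2d/\mu)=O(\log^2\ell)=o(\ell)$, condition (7) holds for all sufficiently small $\lambda$. For $i\ge C\ell$, Theorem 3 gives $\|\hat K_i-K^*\|_\lambda\le C\ell^6\lambda$. The claims follow from item 3 of that theorem and from $|Ex_0|\le\|E\|_\lambda\,\nu_\lambda(x_0)/\lambda$. ∎

### E. Proof of Theorem 4

We first prescribe the new Riccati solution and then find a plant that has it. Let $d=\lceil\log\lambda/\log\theta\rceil\le C\ell$ and $\tau=\lambda/(C_2d^3)$, where $C_2$ is a large constant. The constants $C$ in the estimates below do not depend on $C_2$.

Choose a unit vector $b=B\beta$ with $|\beta|\le L$, and put
$$v=\frac{\tau\,\Sigma_\lambda^{-1}x_0}{(x_0^\top\Sigma_\lambda^{-1}x_0)^{1/2}},\qquad X=bv^\top-\tfrac12(b^\top v)\,bb^\top,\qquad P'=P^*+X+X^\top.$$
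Then $\|v^\top\|_\lambda=\tau$, and Lemma 3(c) gives $|b^\top v|\le C\sqrt d\,\tau$. Hence $\|X\|_\lambda\le C\sqrt d\,\tau$ and $\|X\|\le C/C_2$. For large $C_2$, Lemma 2 gives $P'\ge P^*/2\ge I/C$.

Let $A_*=A-BK^*$. Expanding (2) around $P^*$ gives $\mathcal R(P')=\Psi+\Psi^\top$, where
$$\Psi=A_*^\top X+XA_*-XBB^\top X-\tfrac12X^\top BB^\top X-\tfrac12XBB^\top X^\top.$$
The three terms that end in $X$ have $\|\cdot\|_\lambda$-norm at most $C\|X\|_\lambda$. The last term has norm at most $C\|XB\|_F$. Also $XA_*=XA_1-XB(K^*-K_1)$. Lemma 3(c) and (d) therefore give $\|\Psi\|_\lambda\le Cd\,\|X\|_\lambda$.

Define $\Delta=-(P')^{-1}\Psi$ and $A'=A+\Delta$. Then
$$\|\Delta\|_\lambda\le Cd^{3/2}\tau=\frac{C\lambda}{C_2d^{3/2}}.\tag{16}$$
For large $C_2$ we have $\|\Delta\|\le1/(4L)$, and so
$$\mathcal L_{A_1+\Delta}(P_1)\le-\tfrac12(I+K_1^\top K_1).$$
Thus $K_1$ stabilizes $(A',B)$ with cost matrix at most $2P_1$, and $(A',B,K_1)\in\mathcal P_{2L}$.

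*Item 1.* Any undisturbed trajectory $\bar x$ of $(A,B)$ is a trajectory of $(A',B)$ with $w=-\Delta\bar x$. By Lemma 3(b) and (16), $\|w\|_\infty\le C\lambda/C_2\le\lambda$.

*Item 2.* By construction, $\mathcal R(P')+\Delta^\top P'+P'\Delta=0$. So $P'$ is the positive definite Riccati solution for $(A',B)$, and $K'=B^\top P'$. Since $b^\top(X+X^\top)=v^\top$,
$$L\,|(K'-K^*)x_0|\ge\beta^\top(K'-K^*)x_0=v^\top x_0=\frac{\nu_\lambda(x_0)}{C_2d^3}.$$

*Item 3.* The transfer matrix of the new plant is $G'=G+(sI-A_1-\Delta)^{-1}\Delta G$. By (16) and Lemma 2 for $\mathcal P_{2L}$, we have $\|G'-G\|_2\le C\|\Delta\|_\lambda\le\lambda/2$. For every $z$, the value of $\|z^\top\|_\lambda$ for the new plant therefore lies between $1/2$ and $3/2$ times its value for the old plant. The function $\nu_\lambda/\lambda$ is the dual norm, which proves item 3. ∎

## References

[1] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, pp. 114–115, 1968.

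[2] Y. Jiang and Z.-P. Jiang, "Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics," *Automatica*, vol. 48, pp. 2699–2704, 2012.

[3] B. Pang, T. Bian, and Z.-P. Jiang, "Robust policy iteration for continuous-time linear quadratic regulation," arXiv:2005.09528.

[4] B. A. Wallace and J. Si, "Continuous-time reinforcement learning control: A review of theoretical results, insights on performance, and needs for new designs," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 35, 2024.

[5] B. Song, C. Wu, and A. Iannelli, "Convergence and robustness of value and policy iteration for the linear quadratic regulator," arXiv:2411.04548.

[6] L. Cui, Z.-P. Jiang, E. D. Sontag, and R. D. Braatz, "Perturbed gradient descent algorithms are small-disturbance input-to-state stable," arXiv:2507.02131.

[7] C. Yao and Y. Zhu, "Continuous-time LQR from a single discrete-time off-policy batch," arXiv:2611.29725.

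[8] T. Sadamoto, A. Chakrabortty, and J. Imura, "Fast online reinforcement learning control using state-space dimensionality reduction," arXiv:1912.06514.

[9] J. C. Perdomo, M. Simchowitz, A. Agarwal, and P. Bartlett, "Towards a dimension-free understanding of adaptive linear control," arXiv:2103.10620.

[10] S. Zhang, Z. Wang, and R. M. Jungers, "On Tikhonov regularization for direct and indirect data-driven LQR control," arXiv:2604.23650.

[11] X. Zeng, L. Bako, and N. Ozay, "Noise sensitivity of the semidefinite programs for direct data-driven LQR," arXiv:2412.19705.

[12] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035.

[13] B. D. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, and N. Matni, "The fundamental limitations of learning linear-quadratic regulators," arXiv:2303.15637.

[14] B. Wahlberg, "System identification using Laguerre models," *IEEE Trans. Autom. Control*, vol. 36, pp. 551–562, 1991.

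[15] T. Penzl, "Eigenvalue decay bounds for solutions of Lyapunov equations: The symmetric case," *Syst. Control Lett.*, vol. 40, pp. 139–144, 2000.

[16] G. T. Wilson, "The factorization of matricial spectral densities," *SIAM J. Appl. Math.*, vol. 23, pp. 420–426, 1972.

[17] A. B. Bakushinskii, "The problem of the convergence of the iteratively regularized Gauss–Newton method," *Comput. Math. Math. Phys.*, vol. 32, pp. 1353–1359, 1992.

[18] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[19] M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," arXiv:1801.05039.

[20] J. Bu, A. Mesbahi, and M. Mesbahi, "Policy gradient-based algorithms for continuous-time linear quadratic control," arXiv:2006.09178.
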